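\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\bt}{{\bar\theta}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{One Controller for All Risk Levels in State-Feedback Risk-Sensitive Linear Quadratic Gaussian Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk-sensitive linear quadratic Gaussian (LQG) control asks the designer to fix a risk-aversion level, and the optimal linear controller generally depends on that choice. This paper shows that nonlinear feedback makes the choice unnecessary. For a known, stabilizable discrete-time system with full state measurement and positive definite weights, a single causal controller attains the optimal long-run cost at every risk-aversion level short of breakdown. In the nontrivial case where the optimal closed loop depends on the level, we also find the price of this property. On any compact interval of such levels, an explicit controller with two scalar states has regret $O(\log\tau)$ in the log-moment generating function of the cost over a horizon $\tau$. It guarantees the $\ell_2$-gain bound of the most cautious level, and it tolerates small errors in its feedback gains. Every causal controller has worst-case regret at least of order $\log\tau$ on the interval, and for linear controllers the regret is at least of order $\tau$. Finally, an example shows that simultaneous optimality can be impossible when only part of the state is measured.
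\end{abstract}

\begin{IEEEkeywords}
Risk-sensitive LQG, robust control, universal control, regret.
\end{IEEEkeywords}

\section{Introduction}

Risk-sensitive control minimizes an exponential moment of the accumulated cost, and thereby protects against rare episodes of poor performance. For linear systems with Gaussian noise, the problem was solved in \cite{Jacobson,Whittle}. The solution is a linear feedback that depends on a parameter $\gamma$. The same feedback solves a zero-sum dynamic game and keeps the closed-loop $\mathcal H_\infty$ norm below $\gamma$ \cite{GloverDoyle,Basar}. As $\gamma$ decreases from infinity to a breakdown value $\gamma_\infty$, the design moves from the risk-neutral regulator toward the most robust one.

This connection has made the problem a benchmark for robust reinforcement learning. The authors of \cite{Zhang} proved global convergence of policy optimization for it. Cui, Ba\c{s}ar, and Jiang \cite{Cui} studied a dual-loop algorithm and its tolerance to learning errors, with the aim of obtaining a controller that is both optimal and robust to model mismatch. More recent work treats the optimization landscape \cite{Pai} and the regret caused by unknown dynamics \cite{Xu}. In all of these papers $\gamma$ is given in advance. It is rarely known in practice, since it encodes an attitude to risk or the size of an unmodeled effect. The authors of \cite{Chertkov} replace it with a threshold on the cost, which must in turn be chosen.

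It is therefore natural to ask whether one controller can be optimal for all $\gamma$. Merhav \cite{Merhav} posed the corresponding question for exponential moments in general, and gave sufficient conditions and examples for memoryless sources, extending universal coding \cite{Rissanen}. Feedback control adds two difficulties. The controller must act before it learns which kind of rare event is under way. Moreover, the state is unbounded, and a gain that is optimal at one level can have infinite cost at another. We are not aware of an earlier controller that is optimal at all levels in the LQG setting.

\subsection{Contributions of This Paper}
We take the plant and the assumptions on the weights from \cite{Cui}. The model is known and the initial state is deterministic. We exclude the trivial case in which all levels give the same optimal closed loop. There are three contributions.
\begin{enumerate}
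\item With state feedback, one causal controller has the optimal long-run cost for every $\gamma>\gamma_\infty$ (Theorem \ref{thm:all}).
\item On any range $\gamma\ge\bar\gamma>\gamma_\infty$, an explicit controller has logarithmic regret and $\ell_2$ gain at most $\bar\gamma$ (Theorem \ref{thm:main}). Small errors in its feedback gains preserve the $\ell_2$-gain bound and affect the cost only to second order (Theorem \ref{thm:inexact}).
\item The logarithmic order is optimal, and linear controllers cannot attain it (Theorem \ref{thm:lower}). With partial state measurement, simultaneous optimality can fail for two levels (Theorem \ref{thm:partial}).
\end{enumerate}

The construction rests on a concavity property of the Riccati solution as a function of the risk level. This property yields a dissipation inequality that holds along every disturbance sequence, and one change of variables then bounds the exponential moments at all levels.

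Several ingredients have precedents. Feedback on accumulated quadratic quantities is used to enforce an $\ell_2$-gain bound in \cite{ChenScherer,Rantzer}. Riccati gains are scheduled by the size of the state in \cite{Megretski}, and closed-loop responses are blended in \cite{YuHo}. Our rule for selecting the level is a form of follow-the-leader \cite{CesaBianchi}.

\subsection{Organization of the Paper}
Section II recalls the risk-sensitive problem and defines regret. Section III constructs the controllers, and Section IV studies their robustness. Section V gives the lower bounds. Section VI presents an example, and Section VII concludes. The proofs are in five appendices.

\subsection{Notations}
The Euclidean norm is $|\cdot|$. The spectral norm and the $\ell_2$ norm are both written $\norm{\cdot}$, and $\norm{\cdot}_F$ is the Frobenius norm. A prime denotes a derivative, and $D^\dagger$ is the pseudoinverse of $D$. A matrix is stable if its eigenvalues lie in the open unit disk. The letters $c$ and $M$ denote positive constants that may change from line to line.

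\section{Preliminaries}

\subsection{Linear Exponential Quadratic Gaussian Control}
The plant is
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t+Dw_t,\qquad y_t=Cx_t+Eu_t,
\end{equation}
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $w_t\in\mathbb R^q$, and deterministic $x_0$. A \emph{causal controller} selects $u_t$ as a measurable function of $x_0,\dots,x_t$. It is \emph{linear} if these functions are linear. Write
\[
S_\tau=\sum_{t<\tau}|y_t|^2,\qquad W_\tau=\sum_{t<\tau}|w_t|^2 .
\]
Under $\Ex$, the $w_t$ are independent $\mathcal N(0,I_q)$ vectors. The linear exponential quadratic Gaussian (LEQG) cost is
\[
\mathcal J_\gamma=\limsup_{\tau\to\infty}\frac{2\gamma^2}{\tau}\log\Ex\exp\Big(\frac{S_\tau}{2\gamma^2}\Big).
\]

\begin{assumption}\label{as:1}
$(A,B)$ is stabilizable, $Q:=C^\top C\succ0$, $R:=E^\top E\succ0$, and $C^\top E=0$.
\end{assumption}
\begin{assumption}\label{as:2}
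$D$ has full column rank $q\ge1$.
\end{assumption}
If $D\ne0$, Assumption \ref{as:2} can be arranged by discarding the component of $w_t$ in $\ker D$. It allows the controller to recover $w_t$ at time $t+1$.

\subsection{The Family of Game Riccati Equations}
Let $\gamma_\infty>0$ be the infimum of the $\ell_2$ gains from $w$ to $y$ achievable by causal controllers. We call $\theta=\gamma^{-2}$ the \emph{risk level} and put $\theta_\infty=\gamma_\infty^{-2}$. For $P\succeq0$ with $\theta D^\top PD\prec I_q$, define
\begin{gather*}
\Sigma=I_q-\theta D^\top PD,\qquad G=\theta\Sigma^{-1}D^\top P,\qquad U=P(I_n+DG),\\
H=R+B^\top UB,\qquad K=H^{-1}B^\top UA,\qquad
\mathrm{Ric}_\theta(P)=Q+A^\top UA-K^\top HK .
\end{gather*}
We use the following standard facts \cite[Ch.~3]{Basar}. For each $\theta\in[0,\theta_\infty)$, the iteration $P_\theta^{(\ell+1)}=\mathrm{Ric}_\theta(P_\theta^{(\ell)})$ with $P_\theta^{(0)}=0$ is well defined. It increases to a fixed point $P_\theta\succeq Q$. Attach the subscript $\theta$ to the above matrices evaluated at $P_\theta$. Then $\Sigma_\theta\succ0$, and both $A-BK_\theta$ and
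\[
A_\theta:=(I_n+DG_\theta)(A-BK_\theta)
\]
are stable. The level $\theta=0$ gives the linear quadratic regulator.

Define
\[
\Pi_\theta=\theta P_\theta,\qquad \Lambda(\theta)=-\tfrac12\log\det\Sigma_\theta,\qquad \delta(\theta)=(\det\Sigma_\theta)^{1/q}.
\]
For arbitrary $x,u,w$, let $x^+=Ax+Bu+Dw$, $d=u+K_\theta x$, and $v=w-G_\theta(Ax+Bu)$. Completing the square in $w$ and then in $u$ gives
\begin{equation}\label{eq:square}
|w|^2-\theta|y|^2+x^\top\Pi_\theta x-(x^+)^\top\Pi_\theta x^+=v^\top\Sigma_\theta v-\theta d^\top H_\theta d .
\end{equation}
In these variables the dynamics are
\begin{equation}\label{eq:dyn}
x^+=A_\theta x+(I_n+DG_\theta)Bd+Dv .
\end{equation}
The minimum of $\mathcal J_\gamma$ over causal controllers is $\mathcal J_\gamma^*=2\gamma^2\Lambda(\gamma^{-2})$. It is attained by $u_t=-K_\theta x_t$ with $\theta=\gamma^{-2}$.

\subsection{Regret}
The \emph{regret} of a controller at level $\theta$ is
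\[
\Reg_\tau(\theta)=\log\Ex\exp(\theta S_\tau/2)-\tau\Lambda(\theta).
\]
By \eqref{eq:square}, the gain $K_\theta$ has $\Reg_\tau(\theta)\le\frac12x_0^\top\Pi_\theta x_0$. By Lemma \ref{lm:error} in Appendix D, every causal controller has $\Reg_\tau(\theta)\ge-M$. Hence, up to a bounded term, the regret compares a controller with the best one designed for the given $\theta$ and $\tau$.

Let $\mathcal T(K)=(C-EK)(zI_n-A+BK)^{-1}D$. If $\mathcal T(K_\theta)$ is the same for all $\theta$, then $K_0$ already serves every level. We exclude this case.

\begin{assumption}\label{as:3}
$\mathcal T(K_\theta)$ is not constant in $\theta\in[0,\theta_\infty)$.
\end{assumption}

\begin{problem}
Find one causal controller with $\Reg_\tau(\theta)=o(\tau)$ at every level $\theta$, and determine how slowly the worst regret over an interval of levels can grow.
\end{problem}

\section{Risk-Level Scheduling}

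\subsection{Concavity in the Risk Level}
For a fixed controller, $\log\Ex\exp(\theta S_\tau/2)$ is convex in $\theta$. Problem 1 can therefore have a solution only if $\Lambda$ is convex. This is not automatic, because $\Lambda$ is an infimum of convex functions. The next lemma, proved in Appendix A, gives a stronger property.

\begin{lemma}\label{lm:concave}
Under Assumptions \ref{as:1}--\ref{as:3}, the following hold on $[0,\theta_\infty)$.
\begin{enumerate}
\item $P_\theta$ is real analytic, $\Pi_\theta''\succeq0$, and $Y_\theta:=\Pi_\theta'$ satisfies
\begin{equation}\label{eq:Y}
Y_\theta=A_\theta^\top Y_\theta A_\theta+Q+K_\theta^\top RK_\theta .
\end{equation}
\item $\delta'<0$ and $\delta''<0$.
\item Fix $\bt\in(0,\theta_\infty)$. For each $r\in\mathbb R$, the minimizer
\begin{equation}\label{eq:chi}
\chi(r)=\operatorname*{arg\,min}_{0\le\theta\le\bt}\frac{1-\theta r}{\delta(\theta)}
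\end{equation}
is unique. The function $\chi$ is nondecreasing and Lipschitz.
\end{enumerate}
\end{lemma}

\subsection{Introduction of the Scheduled Controller}
Fix $\bar\gamma>\gamma_\infty$ and let $\bt=\bar\gamma^{-2}$. Algorithm \ref{alg:1} stores the accumulated cost $S_t$ and the disturbance energy $V_t=V_0+W_t$. It uses $\chi$ to convert their ratio into a risk level. It raises this level when the state is large compared with the energy seen so far. The increase is spread over many scales of $|x_t|$, so that the disturbance cannot profit from the change of gain. We use the conventions that $\log0=-\infty$ and that $\psi_t=\bt$ when $V_t=0$.

\begin{algorithm}[t]
\caption{Risk-Level Scheduling, with parameters $\bt$ and $\varepsilon$}\label{alg:1}
\begin{algorithmic}[1]
\State $S_0=0$, \ $V_0=2x_0^\top\Pi_\bt x_0$
\For{$t=0,1,\dots$}
\State $\hat\theta_t=\chi(S_t/V_t)$
\State $\psi_t=\max\big\{\hat\theta_t,\ \min\{\bt,\ \bt+\varepsilon\log(|x_t|^2/(\varepsilon V_t))\}\big\}$
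\State Apply $u_t=-K_{\psi_t}x_t$ and measure $x_{t+1}$
\State $w_t=D^\dagger(x_{t+1}-Ax_t-Bu_t)$
\State $S_{t+1}=S_t+|y_t|^2$, \ $V_{t+1}=V_t+|w_t|^2$
\EndFor
\end{algorithmic}
\end{algorithm}

The following theorem is proved in Appendix B.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1}--\ref{as:3} hold and let $\bar\gamma>\gamma_\infty$. There is $\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$, Algorithm \ref{alg:1} has the following properties for all $x_0$ and all $\tau\ge1$.
\begin{enumerate}
\item For every $\theta\in[0,\bt]$,
\begin{equation}\label{eq:regret}
\Reg_\tau(\theta)\le M(1+\log\tau)+x_0^\top\Pi_\bt x_0,
\end{equation}
where $M$ depends only on the plant, $\bar\gamma$, and $\varepsilon$. In particular, $\mathcal J_\gamma=\mathcal J_\gamma^*$ for all $\gamma\ge\bar\gamma$.
\item For every disturbance sequence,
\begin{equation}\label{eq:gain}
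S_\tau\le\bar\gamma^2W_\tau+2x_0^\top P_\bt x_0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Scaling $(x_0,w)$ leaves $\psi_t$ unchanged, so the algorithm does not need the noise intensity. If $w_t\sim\mathcal N(0,\sigma^2I_q)$, it is optimal for every $\gamma\ge\sigma\bar\gamma$.
\end{remark}

\begin{remark}
The level in a Chernoff bound can now be optimized after the controller is fixed. For $x_0=0$ and every threshold $r$,
\[
\Pr(S_\tau\ge r\tau)\le(e\tau)^M\exp\Big(-\tau\max_{0\le\theta\le\bt}\big[\theta r/2-\Lambda(\theta)\big]\Big).
\]
\end{remark}

\subsection{Optimality up to the Breakdown Level}
The bound $\bt$ can be removed by blending copies of Algorithm \ref{alg:1} whose bounds increase to $\theta_\infty$. The resulting controller stores the whole past, and we prove only $o(\tau)$ regret for it. It is constructed in Appendix C.

\begin{theorem}\label{thm:all}
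Under Assumptions \ref{as:1}--\ref{as:3}, there is one causal controller such that, for every $x_0$:
\begin{enumerate}
\item $\mathcal J_\gamma=\mathcal J_\gamma^*$ for every $\gamma>\gamma_\infty$;
\item $\limsup_{\tau\to\infty}\Ex S_\tau/\tau$ equals the optimal risk-neutral cost $\Tr(D^\top P_0D)$;
\item for every $\gamma>\gamma_\infty$, there is $M_\gamma$ such that $S_\tau\le\gamma^2W_\tau+M_\gamma(1+|x_0|^2)$ for all $\tau$ and all disturbance sequences.
\end{enumerate}
\end{theorem}

\section{Robustness Analysis}

\subsection{Errors in the Feedback Gains}
In practice the gains $K_\theta$ are computed at finitely many levels, by finitely many steps of an iterative method such as that of \cite{Cui}. To cover these errors, replace the input in Algorithm \ref{alg:1} by
\begin{equation}\label{eq:inexact}
u_t=-(K_{\psi_t}+\Delta K_t)x_t,\qquad\norm{\Delta K_t}\le\zeta,
\end{equation}
where $\Delta K_t$ is any measurable function of $x_0,\dots,x_t$. The other lines of the algorithm remain exact. The next result is also proved in Appendix B.

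\begin{theorem}\label{thm:inexact}
In the setting of Theorem \ref{thm:main}, there is $\zeta_0>0$ such that the following holds for all $\zeta\le\zeta_0$ and $\varepsilon\in(0,\varepsilon_0]$. Under \eqref{eq:inexact}, the bound \eqref{eq:gain} is unchanged, and
\[
\Reg_\tau(\theta)\le M(1+\log\tau+\zeta^2\tau)+x_0^\top\Pi_\bt x_0\qquad\text{for all }\theta\in[0,\bt],
\]
where $M$ depends only on the plant, $\bar\gamma$, and $\varepsilon$.
\end{theorem}

\subsection{Model Mismatch}
The gain bounds give the small-gain protection that motivates risk-sensitive design.

\begin{corollary}
Let $w=\Delta(y)+w^e$, where $w^e\in\ell_2$ and $\Delta$ is causal with $\ell_2$ gain $\gamma_\Delta$. For the controllers of Theorems \ref{thm:main} and \ref{thm:inexact}, $\gamma_\Delta<1/\bar\gamma$ implies $y\in\ell_2$ and $x_t\to0$. For the controller of Theorem \ref{thm:all}, $\gamma_\Delta<1/\gamma_\infty$ suffices.
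\end{corollary}
\begin{proof}
In each case $\sqrt{S_\tau}\le\gamma(\gamma_\Delta\sqrt{S_\tau}+\norm{w^e})+M$ for some $\gamma<1/\gamma_\Delta$. Thus $S_\tau$ is bounded, and $Q\succ0$ gives $x_t\to0$.
\end{proof}

\section{Lower Bounds on the Regret}
The next theorem shows that the order in \eqref{eq:regret} is optimal for every plant satisfying our assumptions, and that nonlinearity is necessary. The controllers in it may depend on the horizon. The proof is in Appendix D.

\begin{theorem}\label{thm:lower}
Let Assumptions \ref{as:1}--\ref{as:3} hold.
\begin{enumerate}
\item Fix $x_0$ and a compact interval $\mathcal I\subset(0,\theta_\infty)$ of positive length. There are $c>0$ and $\tau_0$ such that every causal controller satisfies
\[
\sup_{\theta\in\mathcal I}\Reg_\tau(\theta)\ge c\log\tau\qquad\text{for }\tau\ge\tau_0 .
\]
\item Fix $x_0$ and $\theta_1,\theta_2\in(0,\theta_\infty)$ with $\mathcal T(K_{\theta_1})\ne\mathcal T(K_{\theta_2})$. There are $c>0$ and $\tau_0$ such that every linear causal controller satisfies
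\[
\max\{\Reg_\tau(\theta_1),\Reg_\tau(\theta_2)\}\ge c\tau\qquad\text{for }\tau\ge\tau_0 .
\]
\end{enumerate}
\end{theorem}

By analyticity, every such interval $\mathcal I$ contains a pair as in statement 2). Together with Theorem \ref{thm:main}, statement 1) shows that the minimax regret on $\mathcal I$ is $\Theta(\log\tau)$.

\section{An Illustrative Example}
Let $x_t=(x_{1,t},x_{2,t})$, $x_0=0$, $Q=I_2$, $R=1$, and
\begin{equation}\label{eq:example}
x_{1,t+1}=\tfrac14w_{1,t},\qquad x_{2,t+1}=x_{1,t}+u_t+w_{2,t}.
\end{equation}
Here $\theta_\infty=1$. With $p_\theta=1+1/(2-\theta)$, direct substitution gives
\[
P_\theta=\operatorname{diag}(p_\theta,1),\qquad K_\theta=\Big[\frac1{2-\theta},\ 0\Big],\qquad \delta(\theta)^2=(1-\theta)\Big(1-\frac{\theta p_\theta}{16}\Big).
\]
Assumptions \ref{as:1}--\ref{as:3} hold, so one state-feedback controller is optimal at all levels.

No gain $K_\theta$ uses $x_2$. A sensor for $x_2$ therefore has no value at any single level. It is nevertheless needed to serve two levels at once, as proved in Appendix E.

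\begin{theorem}\label{thm:partial}
For \eqref{eq:example}, there are $c,M>0$ such that every causal controller that measures only $x_1$ satisfies
\[
\Reg_\tau(1/4)+\Reg_\tau(3/4)\ge c\tau-M\qquad\text{for all }\tau .
\]
\end{theorem}

Informally, the events that dominate the two exponential moments differ mainly in the power of $w_2$. A controller that measures $x_2$ can see which of them is occurring.

\section{Conclusion}
For a known linear system with full state measurement and positive definite weights, one controller attains all the optimal long-run LEQG costs. Outside the trivial case, the price on a compact interval of levels is a regret of exact order $\log\tau$. Linear controllers cannot achieve this, and partial measurement can make it impossible.

The constants in Theorem \ref{thm:main} are not optimized and may deteriorate as $\bar\gamma\downarrow\gamma_\infty$. The gain bounds count energy from time zero and do not apply to arbitrary time windows. The sharp coefficient of $\log\tau$ remains open, as does a characterization of the measurement structures that allow simultaneous optimality.

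\section*{Appendix A: Proof of Lemma \ref{lm:concave}}
We first express $\Pi_\theta$ as the value of a game in which the disturbance is announced in advance. This viewpoint is classical \cite{Basar}, and we include the argument for completeness.

For $x\in\mathbb R^n$ and $w\in\ell_2$, let $\Phi(x,w)$ be the infimum of $\norm y^2$ over all input sequences, starting from $x_0=x$. Let $\mathcal Y$ be the linear space of square-summable outputs produced with $x_0=0$ and $w=0$. Then $\Phi(x,w)$ is the squared distance to $\mathcal Y$ of the output under $u=-K_0x$. Hence $\Phi$ is a bounded nonnegative quadratic form,
\[
\Phi(x,w)=x^\top P_0x+2\langle\mathcal Bx,w\rangle+\langle\mathcal Mw,w\rangle,\qquad\mathcal M\succeq0 .
\]
Summing \eqref{eq:square} with $d=0$ gives $\theta\Phi(x,w)-\norm w^2\le x^\top\Pi_\theta x$.

Now take the trajectory with $d=0$ and $v=0$. Its state is $\bar x_t=A_\theta^tx$; call its disturbance $\bar w$ and its output $\bar y$. The Riccati equation gives $P_\theta=Q+A^\top P_\theta A_\theta$ and $RK_\theta=B^\top P_\theta A_\theta$. Thus, for all vectors $\xi$ and $\nu$,
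\[
\bar y_t^\top(C\xi+E\nu)=\bar x_t^\top P_\theta\xi-\bar x_{t+1}^\top P_\theta(A\xi+B\nu).
\]
Along any trajectory that defines an element of $\mathcal Y$, the state is in $\ell_2$ and the right side telescopes to zero. So $\bar y\perp\mathcal Y$, and $\Phi(x,\bar w)=\norm{\bar y}^2$. By \eqref{eq:square}, $\theta\norm{\bar y}^2-\norm{\bar w}^2=x^\top\Pi_\theta x$. Therefore
\[
x^\top\Pi_\theta x=\max_{w\in\ell_2}\big[\theta\Phi(x,w)-\norm w^2\big],
\]
with the maximum attained at $\bar w$.

Taking $x=0$ shows that $\theta\mathcal M\preceq I$ for all $\theta<\theta_\infty$. Hence $I-\theta\mathcal M$ is boundedly invertible for each such $\theta$, and
\begin{gather*}
\bar w=\theta(I-\theta\mathcal M)^{-1}\mathcal Bx,\qquad
P_\theta=P_0+\theta\mathcal B^*(I-\theta\mathcal M)^{-1}\mathcal B,\\
\Pi_\theta''=2\mathcal B^*(I-\theta\mathcal M)^{-3}\mathcal B .
\end{gather*}
Differentiating the maximum gives $x^\top Y_\theta x=\Phi(x,\bar w)=\norm{\bar y}^2$, which yields \eqref{eq:Y}. This proves 1).

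Suppose $\mathcal BD=0$. For $x$ in the range of $D$ we then have $\bar w=0$. So $\bar y$ is the undisturbed response under $K_\theta$, and it is also the unique output of least norm. It follows that $\mathcal T(K_\theta)=\mathcal T(K_0)$ for all $\theta$, contrary to Assumption \ref{as:3}. Hence $D^\top\Pi_\theta''D\ne0$ for every $\theta$.

Put $X=\Sigma_\theta^{-1/2}D^\top Y_\theta D\Sigma_\theta^{-1/2}\succ0$. Then $\delta'/\delta=-\Tr(X)/q<0$, and
\[
\frac{\delta''}{\delta}=-\frac1q\Tr(\Sigma_\theta^{-1}D^\top\Pi_\theta''D)-\Big[\frac{\Tr(X^2)}q-\Big(\frac{\Tr X}q\Big)^2\Big]<0 .
\]
This proves 2).

Finally, let $g=-\delta'/(\delta-\theta\delta')$, whose denominator is positive. We have
\[
\frac{d}{d\theta}\frac{1-\theta r}{\delta}=\frac{(\delta-\theta\delta')(g-r)}{\delta^2},\qquad
g'=\frac{-\delta\delta''}{(\delta-\theta\delta')^2}>0 .
\]
So $\chi(r)$ is obtained by projecting $r$ onto $[g(0),g(\bt)]$ and applying $g^{-1}$. This proves 3). \hfill$\square$

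\section*{Appendix B: Proofs of Theorems \ref{thm:main} and \ref{thm:inexact}}
Theorem \ref{thm:main} is the case $\zeta=0$, so we work with \eqref{eq:inexact}. Unless stated otherwise, constants depend only on the plant and $\bt$. In particular, they do not depend on $\varepsilon,\zeta\le1$.

On $[0,\bt]$, all matrices indexed by $\theta$ are Lipschitz. By Lemma \ref{lm:concave}, $\Pi_\theta$ and $Y_\theta$ are nondecreasing, $Y_\theta\succeq Q$, $\Sigma_\theta\succeq\Sigma_\bt$, and $\delta(\bt)\le\delta(\theta)\le1$.

Let $r_0=\varepsilon e^{-\bt/\varepsilon}\le\varepsilon$. When $V_t>0$, the schedule satisfies
\begin{equation}\label{eq:regimes}
|x_t|^2\le r_0V_t\ \Rightarrow\ \psi_t=\hat\theta_t,\qquad\quad
|x_t|^2\ge\varepsilon V_t\ \Rightarrow\ \psi_t=\bt .
\end{equation}
We will choose positive constants $\eta\le1$, $\kappa$, and $\zeta_0$ with
\begin{equation}\label{eq:eta}
2\eta Y_\bt\preceq\Pi_\bt,\qquad4\eta D^\top Y_\bt D\preceq\Sigma_\bt,\qquad\kappa\zeta_0^2\le\eta .
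\end{equation}
For $z,V\ge0$, and with $0/0=0$, set
\[
h(z,V)=\frac{\eta z^2}{z+r_0V}+\kappa\zeta^2z .
\]
This function is nondecreasing in $z$ and nonincreasing in $V$. It satisfies $h(z,V)\le2\eta z$, and $h(\rho z,V)\le\rho h(z,V)$ for $\rho\in[0,1]$.

Define the storage and the potential by
\[
Z_t=x_t^\top\Pi_{\psi_t}x_t+h(x_t^\top Y_{\psi_t}x_t,V_t),\qquad
N_t=\min_{0\le\theta\le\bt}\frac{V_t-Z_t-\theta S_t}{\delta(\theta)} .
\]
By \eqref{eq:eta}, $Z_0\le V_0$, so $N_0\ge0$. Taking $\theta=0$ gives $N_t\le V_t$. Taking $\theta=\bt$ gives
\begin{equation}\label{eq:inv}
N_t\ge0\quad\Rightarrow\quad\bt S_t+Z_t\le V_t .
\end{equation}
Define also the normalized innovation
\[
e_t=\big(\Sigma_{\psi_t}/\delta(\psi_t)\big)^{1/2}v_t,\qquad v_t=w_t-G_{\psi_t}(Ax_t+Bu_t).
\]
Given the past, the map $w_t\mapsto e_t$ is affine with determinant one. The next lemma shows that the potential grows by almost $|e_t|^2$ whenever $|e_t|^2$ is small compared with $V_t$.

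\begin{lemma}\label{lm:step}
There are $\eta,\kappa,\zeta_0,\varepsilon_0,M_0>0$ satisfying \eqref{eq:eta} and $M_0\zeta_0^2\le\frac12$ with the following property. For each $\varepsilon\in(0,\varepsilon_0]$ there are $\alpha,\beta\in(0,1)$ such that, for all $\zeta\le\zeta_0$ and all $w_t$, $N_t\ge0$ implies
\[
N_{t+1}-N_t\ge(1-M_0\zeta^2)\,\varphi(|e_t|^2,V_t),\qquad
\varphi(a,V):=\alpha a+(1-\alpha)\frac{\beta Va}{\beta V+a}.
\]
\end{lemma}

\begin{proof}
Drop the index $t$, and mark time $t+1$ by a superscript $+$. Put $s=|x|^2+|w|^2$ and $a=|e|^2$. Then
\[
|y|^2\le M|x|^2,\qquad |x^+|^2+a+Z^+\le Ms,\qquad s\le M(|x|^2+|v|^2),\qquad |v|^2\le Ma .
\]
Let $\theta^\circ$ attain the minimum in $N^+$. Using $\theta^\circ$ also in $N$ gives
\begin{equation}\label{eq:Gamma}
\delta(\theta^\circ)(N^+-N)\ge\Gamma:=|w|^2-\theta^\circ|y|^2+Z-Z^+ .
\end{equation}

\emph{Step 1: large disturbances.} We have $Z^+\le(x^+)^\top(\Pi_\bt+2\eta Y_\bt)x^+$. By \eqref{eq:eta},
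\[
\Gamma\ge\tfrac12w^\top\Sigma_\bt w-M|x|(|x|+|w|).
\]
So there is a constant $L$ such that
\begin{equation}\label{eq:jump}
|w|\ge L|x|\quad\Rightarrow\quad\Gamma\ge cs .
\end{equation}
If $V=0$, then \eqref{eq:inv} and $\psi=\bt$ force $x=0$, and \eqref{eq:jump} applies.

Call the transition \emph{small} if $V>0$ and $s\le br_0V$. Here $b\in(0,1)$ is a constant so small that this inequality implies $|x^+|^2\le r_0V$. In Steps 2 and 3, assume that $V>0$ and that either the transition is small or $|w|<L|x|$.

\emph{Step 2: the level rises slowly.} First,
\begin{equation}\label{eq:lip}
|\theta^\circ-\hat\theta|+|\hat\theta^+-\hat\theta|\le Ms/V .
\end{equation}
It suffices to check this when $s/V$ is below a small constant. In that case $V^+-Z^+\ge V/2$ and $\theta^\circ=\chi(S^+/(V^+-Z^+))$. Since $S\le V/\bt$, both this ratio and $S^+/V^+$ lie within $Ms/V$ of $S/V$. The Lipschitz property of $\chi$ gives \eqref{eq:lip}.

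Let $\omega=\max\{0,\ \theta^\circ-\psi,\ \psi^+-\psi\}$. We claim that
\begin{equation}\label{eq:omega}
\omega\le M\varepsilon,\qquad\text{and}\qquad \omega+|\theta^\circ-\psi|\le Ms/V\ \text{ in a small transition.}
\end{equation}
In a small transition, \eqref{eq:regimes} gives $\psi=\hat\theta$ and $\psi^+=\hat\theta^+$. Both bounds then follow from \eqref{eq:lip} and $s/V\le\varepsilon$.

Now suppose $|w|<L|x|$. If $\psi=\bt$, then $\omega=0$. Otherwise $|x|^2<\varepsilon V$, so $s\le M\varepsilon V$. By \eqref{eq:lip}, $\theta^\circ$ and $\hat\theta^+$ are at most $\psi+M\varepsilon$. Also $|x^+|^2/V^+\le M|x|^2/V$, so the logarithmic term in the schedule rises by at most $\varepsilon\log M$. This proves \eqref{eq:omega}.

\emph{Step 3: dissipation.} Let $z=x^\top Y_\psi x$, $z^+=(x^+)^\top Y_{\psi^+}x^+$, and $d=-\Delta Kx$. By \eqref{eq:Y}, $A_\psi^\top Y_\psi A_\psi\preceq\rho_0^2Y_\psi$ for a constant $\rho_0<1$. Since $Y_\theta$ is nondecreasing and Lipschitz, $Y_{\psi^+}\preceq(1+M\omega)Y_\psi$. Then \eqref{eq:dyn} gives
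\[
\sqrt{z^+}\le(1+M\varepsilon)\big[(\rho_0+M\zeta)\sqrt z+M|v|\big].
\]
For small $\varepsilon_0$ and $\zeta_0$, it follows that $z^+\le\max\{\rho z,M_1|v|^2\}$ with constants $\rho<1$ and $M_1$. Hence
\[
h(z^+,V^+)\le\rho h(z,V)+h(M_1|v|^2,V).
\]

The constants so far are uniform over all choices satisfying \eqref{eq:eta}. We now make those choices in order. Fix $\kappa$ so that $(1-\rho)\kappa Q\succeq\theta\norm{H_\theta}I_n$ on $[0,\bt]$. Fix $\eta$ to satisfy the first two conditions in \eqref{eq:eta} and $2\eta M_1I_q\preceq\Sigma_\bt$. Then reduce $\zeta_0$ to satisfy the third condition.

Identity \eqref{eq:square} at level $\psi$ gives
\begin{align*}
\Gamma={}&v^\top\Sigma_\psi v-\psi d^\top H_\psi d+(\psi-\theta^\circ)|y|^2\\
&+(x^+)^\top(\Pi_\psi-\Pi_{\psi^+})x^++h(z,V)-h(z^+,V^+).
\end{align*}
The third and fourth terms are at least $-M\omega s$. The choice of $\kappa$ gives $\psi d^\top H_\psi d\le(1-\rho)\kappa\zeta^2z$. Therefore
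\begin{equation}\label{eq:diss}
\Gamma\ge v^\top\Sigma_\psi v-h(M_1|v|^2,V)+\frac{(1-\rho)\eta z^2}{z+r_0V}-M\omega s .
\end{equation}

\emph{Step 4: small transitions.} Here $z\le Mr_0V$, so the third term in \eqref{eq:diss} is at least $c|x|^4/(r_0V)$. By \eqref{eq:omega} and the definition of $h$,
\[
v^\top\Sigma_\psi v=\delta(\psi)a\ge\delta(\theta^\circ)a-\frac{Ms^2}V,\qquad
\omega s\le\frac{Ms^2}{V},\qquad
h(M_1|v|^2,V)\le\frac{Ma^2}{r_0V}+M\zeta^2a .
\]
Use $s^2\le M(|x|^4+a^2)$. Since $r_0\le\varepsilon_0$, the terms in $|x|^4$ have a nonnegative sum when $\varepsilon_0$ is small. Dividing by $\delta(\theta^\circ)$ yields
\[
N^+-N\ge(1-M_0\zeta^2)a-\frac{M_2a^2}{r_0V},
\]
where $M_0$ and $M_2\ge1$ do not depend on $b$ or $\varepsilon$.

Reduce $\zeta_0$ so that $M_0\zeta_0^2\le\frac12$. Put $\beta=r_0/(8M_2)$. Reduce $b$, independently of $\varepsilon$, so that $a\le\beta V$ in every small transition. For $\alpha\le\frac12$ we then have
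\[
\varphi(a,V)=a-\frac{(1-\alpha)a^2}{\beta V+a}\le a-\frac{2M_2a^2}{r_0V}.
\]
This proves the lemma for small transitions. The conclusion persists if $\alpha$ and $\beta$ are reduced, because $\varphi$ is nondecreasing in both.

\emph{Step 5: all other transitions.} Now $r_0V\le s/b$. Suppose $|w|<L|x|$. Then $cs\le z\le Ms$, so the third term in \eqref{eq:diss} is at least $cs$, with $c$ independent of $\varepsilon$. The first two terms have a nonnegative sum, by the choice of $\eta$. Thus $\Gamma\ge(c-M\varepsilon)s$.

Reduce $\varepsilon_0$ once more. Together with \eqref{eq:jump} and \eqref{eq:Gamma}, this gives $N^+-N\ge cs$ for every transition that is not small. On the other hand,
\[
\varphi(a,V)\le\alpha a+\beta V\le\Big(M\alpha+\frac{\beta}{br_0}\Big)s .
\]
Reducing $\alpha$ and $\beta$ completes the proof.
\end{proof}

\textbf{Proof of Theorems \ref{thm:main} and \ref{thm:inexact}.} By induction, Lemma \ref{lm:step} gives $N_t\ge0$ for all $t$. Then \eqref{eq:inv} gives \eqref{eq:gain}.

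From now on, $M$ may depend on $\varepsilon$. Put $\lambda=1-M_0\zeta^2\ge\frac12$. Let $f_t$ be the nonnegative multiple of $e_t$ with $|f_t|^2=\varphi(|e_t|^2,V_t)$, and let $F_t=\sum_{j<t}|f_j|^2$. Lemma \ref{lm:step} gives $\lambda F_t\le N_t\le V_t$. By the definition of $N_\tau$,
\begin{equation}\label{eq:path}
W_\tau-\theta S_\tau\ge\lambda\delta(\theta)F_\tau-V_0\qquad\text{for all }\theta\in[0,\bt].
\end{equation}

We now change variables from $w$ to $f$. Given the past, $w_t\mapsto f_t$ is a diffeomorphism of $\mathbb R^q$. Write $a=|e_t|^2$ and $\varphi_a=\partial\varphi/\partial a$. The Jacobian is $J_t=\varphi_a\,(\varphi/a)^{q/2-1}$. Concavity of $\varphi$ gives $\varphi_a\le\varphi/a\le1$, so $J_t\ge\varphi_a^q$. Moreover,
\[
\varphi_a=\alpha+(1-\alpha)\Big(1-\frac a{\beta V_t+a}\Big)^2\ge\max\Big\{\alpha,\ 1-\frac{2a}{\beta V_t+a}\Big\}.
\]
Using $a\le|f_t|^2/\alpha$ and $V_t\ge F_t/2$, we obtain, almost everywhere,
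\[
J_t^{-1}\le1+\frac{Ma}{a+V_t}\le1+\frac{M|f_t|^2}{F_{t+1}}.
\]
Substitute one time step at a time, by Tonelli's theorem, and apply \eqref{eq:path}:
\begin{align*}
\Ex e^{\theta S_\tau/2}&=(2\pi)^{-q\tau/2}\int e^{-(W_\tau-\theta S_\tau)/2}\,dw\\
&\le e^{V_0/2}(2\pi)^{-q\tau/2}\int e^{-\lambda\delta(\theta)F_\tau/2}\prod_{t<\tau}\Big(1+\frac{M|f_t|^2}{F_{t+1}}\Big)df .
\end{align*}
For i.i.d.\ centered isotropic Gaussian vectors $f_t$, the ratios $|f_t|^2/F_{t+1}$ are independent and have means $1/(t+1)$. This is the standard independence of the ratio and the sum of independent gamma variables. The last expression therefore equals
\[
e^{V_0/2}\big(\lambda\delta(\theta)\big)^{-q\tau/2}\prod_{t=1}^{\tau}\Big(1+\frac Mt\Big).
\]
Finally, $\delta(\theta)^{-q/2}=e^{\Lambda(\theta)}$, $\lambda^{-1/2}\le e^{M_0\zeta^2}$, and the product is at most $(e\tau)^M$. Taking logarithms proves both theorems. \hfill$\square$

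\section*{Appendix C: Proof of Theorem \ref{thm:all}}
Choose $0<\theta_1<\theta_2<\cdots$ tending to $\theta_\infty$. For each $k$, simulate the controller of Theorem \ref{thm:main} with $\bt=\theta_k$, from zero initial state, on the recovered disturbance. Denote its trajectory by $(x^k,u^k,y^k)$, its cost by $S^k_\tau$, and its constant in \eqref{eq:regret} by $M_k\ge1$. Since $y_t^k$ does not depend on $w_t$, \eqref{eq:gain} gives
\begin{equation}\label{eq:copies}
S^k_{t+1}\le W_t/\theta_k\le W_t/\theta_1 .
\end{equation}

Choose an increasing, unbounded, locally Lipschitz function $j:[0,\infty)\to[1,\infty)$ such that
\[
sj'(s)\to0\ \text{ as }s\to\infty,\qquad\sum_{k\le j(s)+1}M_k\le M+\sqrt s .
\]
A function that is piecewise linear in $\log(1+s)$, with sufficiently small slopes between consecutive integer values, has these properties. The weights $\lambda_k(s)=\max\{0,1-|j(s)-k|\}$ sum to one. Define the controller by
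\[
\xi_t=x_t-\sum_k\lambda_k(W_t)x_t^k,\qquad u_t=\sum_k\lambda_k(W_t)u_t^k-K_0\xi_t .
\]

Put $\mu_{k,t}=\lambda_k(W_{t+1})-\lambda_k(W_t)$. Then $\sum_k\mu_{k,t}=0$, and
\[
\sum_{t<\tau}\sqrt{W_t}\sum_k|\mu_{k,t}|\le\Omega(W_\tau),\qquad
\Omega(W):=2\int_0^W\!\sqrt s\,j'(s)\,ds=o(\sqrt W).
\]
Because the $\mu_{k,t}$ sum to zero, the term $Dw_t$ cancels in the dynamics of $\xi$:
\[
\xi_{t+1}=(A-BK_0)\xi_t-\sum_k\mu_{k,t}(Ax_t^k+Bu_t^k),\qquad\xi_0=x_0 .
\]
By \eqref{eq:copies}, $|Ax_t^k+Bu_t^k|\le M\sqrt{W_t}$. So the $\ell_2$ norm of $\xi$ on $[0,\tau)$ is at most $M(|x_0|+\Omega(W_\tau))$. For $t<\tau$, the output is
\[
y_t=\sum_k\lambda_k(W_\tau)y_t^k-\sum_{i=t}^{\tau-1}\sum_k\mu_{k,i}\,y_t^k+(C-EK_0)\xi_t .
\]
The double sum has $\ell_2$ norm at most $\sum_{i<\tau}\sum_k|\mu_{k,i}|(S^k_{i+1})^{1/2}\le M\Omega(W_\tau)$. Hence
\begin{equation}\label{eq:blend}
\sqrt{S_\tau}\le\max_{k:\,|k-j(W_\tau)|<1}\sqrt{S_\tau^k}+M\big(|x_0|+\Omega(W_\tau)\big).
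\end{equation}
By \eqref{eq:copies}, the right side is at most $(\gamma_\infty+o(1))\sqrt{W_\tau}+M|x_0|$ as $W_\tau\to\infty$, uniformly in $\tau$. It is at most a multiple of $1+|x_0|$ when $W_\tau$ is bounded. This proves 3).

Fix $\theta\in(0,\theta_\infty)$ and $x_0$. By 3), $\theta S_\tau\le\nu W_\tau+M$ for some $\nu<1$. Since $W_\tau$ is chi-squared, a Chernoff bound gives $L$ such that the event $\{W_\tau>L\tau\}$ contributes $O(1)$ to $\Ex e^{\theta S_\tau/2}$.

If some index $k$ in \eqref{eq:blend} has $\theta_k<\theta$, then $W_\tau$ and $S_\tau$ are bounded by constants. This event also contributes $O(1)$. On the remaining event, \eqref{eq:blend} gives $S_\tau\le\max_kS_\tau^k+o(\tau)$, with a deterministic error. Consequently,
\[
\Ex e^{\theta S_\tau/2}\le O(1)+e^{o(\tau)}\sum_{k\le j(L\tau)+1}e^{\tau\Lambda(\theta)+M_k(1+\log\tau)}=e^{\tau\Lambda(\theta)+o(\tau)} .
\]
This proves 1).

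By Jensen's inequality, $\limsup_\tau\Ex S_\tau/\tau\le2\Lambda(\theta)/\theta$. As $\theta\downarrow0$, the right side tends to $\Tr(D^\top P_0D)$, which is the least possible value. This proves 2). \hfill$\square$

\section*{Appendix D: Proof of Theorem \ref{thm:lower}}
Fix a controller. Let $\mathbb P_\theta$ be the law under which the vectors $v_t=w_t-G_\theta(Ax_t+Bu_t)$ are i.i.d.\ $\mathcal N(0,\Sigma_\theta^{-1})$, and let $\Ex_\theta$ be its expectation. Put $d_t^\theta=u_t+K_\theta x_t$. Constants in this appendix may depend on $\mathcal I$ and $x_0$, but not on the controller or the horizon.

By \eqref{eq:dyn} and the stability of $A_\theta$, we can write $x_t=\bar x_t+\tilde x_t$, where
\begin{equation}\label{eq:split}
\bar x_{t+1}=A_\theta\bar x_t+Dv_t,\quad\bar x_0=x_0,\qquad
\sum_{t\le k}|\tilde x_t|^2\le M\sum_{t<k}|d_t^\theta|^2\ \text{ for all }k .
\end{equation}
The next lemma says that a controller with small regret must imitate $K_\theta$ under $\mathbb P_\theta$.

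\begin{lemma}\label{lm:error}
For a compact set $\mathcal I\subset(0,\theta_\infty)$, there are $\ell$, $c$, and $M$ such that, for $\tau>\ell$ and $\theta\in\mathcal I$,
\[
\Reg_\tau(\theta)\ge c\,\mathcal D_\theta-M,\qquad\mathcal D_\theta:=\Ex_\theta\sum_{t<\tau-\ell}|d_t^\theta|^2 .
\]
\end{lemma}
\begin{proof}
Let $k=\tau-\ell$. Completing the squares as in \eqref{eq:square} and integrating over $w_t$ shows that, for any input,
\[
\Ex\Big[\exp\Big(\tfrac\theta2\big(|y_t|^2+x_{t+1}^\top P_\theta^{(i)}x_{t+1}\big)\Big)\,\Big|\,x_0,\dots,x_t\Big]\ge\exp\Big(\tfrac\theta2x_t^\top P_\theta^{(i+1)}x_t\Big).
\]
Apply this to the last $\ell$ steps, and sum \eqref{eq:square} over the first $k$ steps. Dropping the term $x_0^\top\Pi_\theta x_0\ge0$, we obtain
\[
\Ex e^{\theta S_\tau/2}\ge e^{k\Lambda(\theta)}\,\Ex_\theta\exp\Big(\frac\theta2\Big[\sum_{t<k}(d_t^\theta)^\top H_\theta d_t^\theta-x_k^\top(P_\theta-P_\theta^{(\ell)})x_k\Big]\Big).
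\]
By Dini's theorem, $P_\theta^{(\ell)}\to P_\theta$ uniformly on $\mathcal I$. For large $\ell$, \eqref{eq:split} and $H_\theta\succeq R$ bound the exponent from below by $c\sum_{t<k}|d_t^\theta|^2-M|\bar x_k|^2$. Since $\Ex_\theta|\bar x_k|^2\le M$, Jensen's inequality completes the proof.
\end{proof}

\textbf{Proof of statement 1).} Let $\Xi_\theta$ solve $\Xi_\theta=A_\theta\Xi_\theta A_\theta^\top+D\Sigma_\theta^{-1}D^\top$. The function $\iota(\theta)=\Tr(K_\theta'\Xi_\theta K_\theta'^\top)$ is nonnegative and analytic. We first show that it is not identically zero.

The range of $\Xi_\theta$ is the reachable subspace of $(A_\theta,D)$, which equals that of $(A-BK_\theta,D)$. If $\iota(\theta)=0$, then $K_\theta'(zI_n-A+BK_\theta)^{-1}D=0$, and so $\frac d{d\theta}\mathcal T(K_\theta)=0$. By Assumption \ref{as:3}, this cannot hold for all $\theta$. After shrinking $\mathcal I$, we may therefore assume $\iota\ge c$ on $\mathcal I$.

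By Lemma \ref{lm:error}, it suffices to prove $\sup_{\theta\in\mathcal I}\mathcal D_\theta\ge c\log\tau$. We may thus assume $\mathcal D_\theta\le\log\tau$ on $\mathcal I$. We use the two-point method \cite{Tsybakov} on each block $[k,2k)$, where $k$ is a power of two with $\sqrt\tau\le k\le(\tau-\ell)/2$. Put
\[
X_\theta=\sum_{k\le t<2k}|d_t^\theta|^2,\qquad\tilde\theta=\theta+\nu/\sqrt k,
\]
and suppose $\theta,\tilde\theta\in\mathcal I$.

By \eqref{eq:split}, the relative entropy of $\mathbb P_\theta$ with respect to $\mathbb P_{\tilde\theta}$ on the first $2k$ steps is at most
\[
M(\theta-\tilde\theta)^2\,\Ex_\theta\sum_{t<2k}(1+|x_t|^2+|u_t|^2)\le M\nu^2 .
\]
Fix $\nu>0$ so small that Pinsker's inequality bounds the total variation distance by $1/4$.

On every trajectory,
\[
X_\theta+X_{\tilde\theta}\ge\frac12\sum_{k\le t<2k}|(K_{\tilde\theta}-K_\theta)x_t|^2
=\frac{\nu^2}{2k}\sum_{k\le t<2k}\big|(K_\theta'+O(k^{-1/2}))x_t\big|^2 .
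\]
Under $\mathbb P_\theta$, the process $\bar x$ is a stable Gaussian autoregression. Its empirical covariance on the block is within $O(k^{-1/2})$ of $\Xi_\theta$ in root mean square. Also $\Ex_\theta\sum_{t<2k}|\tilde x_t|^2\le M\log\tau=o(k)$. So the right side tends to $\nu^2\iota(\theta)/2$ in probability as $\tau\to\infty$, uniformly in $\theta$, $k$, and the controller.

Hence there is $c_1>0$ with $\mathbb P_\theta(X_\theta+X_{\tilde\theta}\ge2c_1)\ge3/4$ for large $\tau$. It follows that
\[
\mathbb P_\theta(X_\theta\ge c_1)+\mathbb P_{\tilde\theta}(X_{\tilde\theta}\ge c_1)\ge\tfrac12,
\qquad\text{so}\qquad
\Ex_\theta X_\theta+\Ex_{\tilde\theta}X_{\tilde\theta}\ge\tfrac12c_1 .
\]
Integrating over $\theta$ gives $\int_{\mathcal I}\Ex_\theta X_\theta\,d\theta\ge c$. There are at least $c\log\tau$ disjoint blocks, so $\int_{\mathcal I}\mathcal D_\theta\,d\theta\ge c\log\tau$. This proves 1).

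\textbf{Proof of statement 2).} Take $\mathcal I=\{\theta_1,\theta_2\}$ and work on the horizon $k=\tau-\ell$. For $i=1,2$, let $d^i$ and $v^i$ be the stacked vectors $d_t^\theta$ and $v_t$ at $\theta=\theta_i$. Since the controller is linear, $d^i$ equals $\mathbf D_iv^i$ plus a linear function of $x_0$, for some matrix $\mathbf D_i$. Since $\Sigma_{\theta_i}^{-1}\succeq I_q$, we have $\norm{\mathbf D_i}_F^2\le\mathcal D_{\theta_i}$. To bound $\norm{\mathbf D_i}_F$ from below, we may set $x_0=0$.

Let $\mathbf T_i$ be the block Toeplitz matrix of $\mathcal T(K_{\theta_i})$ on this horizon. The map $w\mapsto v^i$ is a linear bijection. Stability of $A-BK_{\theta_i}$ gives
\[
\norm{\mathbf T_i}\le M,\qquad\norm{y-\mathbf T_iw}\le M\norm{d^i},\qquad\norm{v^i}\le M(\norm w+\norm{d^i}).
\]
For any $\nu>0$, at most $\mathcal D_{\theta_i}/\nu^2$ singular values of $\mathbf D_i$ exceed $\nu$. Thus $\norm{d^i}\le\nu\norm{v^i}$ holds for both $i$ on a subspace of disturbances of codimension at most $(\mathcal D_{\theta_1}+\mathcal D_{\theta_2})/\nu^2$. For small $\nu$, it follows that $\norm{(\mathbf T_1-\mathbf T_2)w}\le M\nu\norm w$ on this subspace. Hence
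\[
\norm{\mathbf T_1-\mathbf T_2}_F^2\le M\nu^2k+M(\mathcal D_{\theta_1}+\mathcal D_{\theta_2})/\nu^2 .
\]
The two transfer functions differ, so the left side is at least $ck$ for large $k$. A small fixed $\nu$ now gives $\mathcal D_{\theta_1}+\mathcal D_{\theta_2}\ge ck$, and Lemma \ref{lm:error} completes the proof. \hfill$\square$

\section*{Appendix E: Proof of Theorem \ref{thm:partial}}
The sequence $w_2$ is independent of $(x_1,u)$, and
\[
S_{\tau+1}\ge\sum_{t<\tau}\big(x_{1,t}^2+u_t^2+x_{2,t+1}^2\big).
\]
Integrating out $w_2$ gives
\[
\Ex e^{\theta S_{\tau+1}/2}\ge(1-\theta)^{-\tau/2}\,\Ex\exp\Big(\frac12\sum_{t<\tau}l_\theta(x_{1,t},u_t)\Big),
\qquad l_\theta(x,u)=\theta\Big[x^2+u^2+\frac{(x+u)^2}{1-\theta}\Big].
\]
For every $u$,
\[
\tfrac12(l_{1/4}+l_{3/4})(x,u)=\tfrac12(x^2+u^2)+\tfrac53(x+u)^2\ge\tfrac{23}{26}x^2 .
\]
The variables $x_{1,t}$, $t\ge1$, are i.i.d.\ $\mathcal N(0,1/16)$. By the Cauchy--Schwarz inequality,
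\[
\prod_{\theta\in\{1/4,\,3/4\}}\Ex\exp\Big(\frac12\sum_{t<\tau}l_\theta\Big)\ge\Big[\Ex\exp\Big(\frac{23}{52}\sum_{t<\tau}x_{1,t}^2\Big)\Big]^2=\Big(\frac{416}{393}\Big)^{\tau-1}.
\]
At the two levels, $1-\theta p_\theta/16$ equals $437/448$ and $293/320$. Subtracting $(\tau+1)[\Lambda(1/4)+\Lambda(3/4)]$ from the logarithms yields
\[
\Reg_{\tau+1}(1/4)+\Reg_{\tau+1}(3/4)\ge\frac\tau2\log\Big(\frac{437\cdot293\cdot416^2}{448\cdot320\cdot393^2}\Big)-M .
\]
The fraction equals $22158263296/22141808640$, which exceeds one. \hfill$\square$

\end{document}
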